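# The Learning Cost of Fairness: A Square Law for Multiclass Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Bayes regressor is known, the most accurate classifier satisfying demographic parity (DP) is given by optimal transports to a Wasserstein barycenter. We ask how much accuracy can be guaranteed under DP when the regressor is unknown, the classes are many, and nothing is assumed about the data. Suppose that a hypothesis class is learnable without constraints and contains a fair classifier of accuracy $\alpha$. For $m$ groups, we show that the answer is exactly a function $\Gamma_m(\alpha)$, defined by a barycenter-type problem. It equals $\alpha^2$ whenever $m\alpha$ is an integer, and never exceeds $\alpha^2+(1-\alpha)^2/(m-1)$. A black-box reduction attains this accuracy with a label overhead independent of the number of classes $k$, and no such method does better. The same threshold governs computation. Linear post-processing of a predictor with a margin can be learned optimally in time polynomial in $k$. Under DP, polynomial time gives $\Gamma_m(\alpha)$ and quasi-polynomial time gives $\alpha$, and any polynomial-time improvement would refute the subexponential hardness of learning with errors.

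## 1 Introduction

A fairness constraint can lower accuracy in two ways. It can exclude the most accurate classifiers, and it can make the best remaining ones harder to find. For demographic parity, the first effect is well understood. Xian, Yin and Zhao (2022) showed that, for any numbers of classes and groups, the least error of a fair classifier is the value of a Wasserstein-barycenter problem. It is attained by learning the Bayes regressor and transporting its outputs to the barycenter.

This recipe replaces classification by the harder task of estimating all class probabilities. Its error guarantees require a predictor that is close to the Bayes regressor, or at least fully calibrated. With $k$ classes, even testing full calibration takes exponentially many samples in $k$ (Gopalan et al., 2024). What one usually has is a way to train an accurate classifier, or a pre-trained predictor of unknown quality.

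This leaves the second effect open. *If we can learn to classify, can we learn to classify fairly, and at what loss?* For two classes there is no loss (Agarwal et al., 2018). For many classes we show that there is one, and we determine it exactly. Let $\alpha$ be the accuracy of the best fair classifier in a given class.

1. Any agnostic learner for the class yields a fair learner with accuracy $\Gamma_m(\alpha)\ge\alpha^2$. The label overhead does not depend on $k$ (Theorem 1 and Algorithm 1). In particular, the error at most doubles.
2. This is optimal for every $m\ge2$ and every $\alpha$, with no computational assumption (Theorem 5).
3. For linear post-processing with a margin, $\Gamma_m(\alpha)$ is the exact threshold of polynomial time under a standard lattice assumption, although the unconstrained problem is solvable in polynomial time (Theorem 6). On the hard instances the inherent cost of fairness tends to zero, so the whole loss is computational.
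4. Against the best fair transport of an arbitrary uncalibrated predictor, twice the optimal error is attainable in fully polynomial time (Proposition 7).

**Table 1:** Accuracy that can be guaranteed, up to any fixed $\varepsilon>0$, when the best admissible classifier has accuracy $\alpha$.

| Resources | No constraint | Demographic parity |
|---|---|---|
| Bayes regressor given (Xian et al., 2022) | $\alpha$ | $\alpha$ |
| Agnostic learner, label overhead independent of $k$ | $\alpha$ | $\Gamma_m(\alpha)$, tight |
| Linear post-processing, time $k^{O(1)}$ | $\alpha$ | $\Gamma_m(\alpha)$, tight under Assumption 1 |
| Linear post-processing, time $k^{O(\log k)}$ | $\alpha$ | $\alpha$ |

### 1.1 Related Work

Barycenters describe the inherent cost of DP in regression (Chzhen et al., 2020), in noiseless classification (Zhao and Gordon, 2022), and in general classification (Xian et al., 2022). Later multiclass post-processing methods cover more criteria, but their error bounds still contain the error of a plug-in estimate of the class probabilities (Xian and Zhao, 2024; Zhang et al., 2026).

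The closest agnostic result is the reduction of Agarwal et al. (2018) from fair to cost-sensitive classification. For two classes, cost-sensitive classification is weighted classification. For $k$ classes, the generic simulation of costs by random labels needs a learner with excess error of order $\varepsilon/k$. There is thus no loss when $k$ is fixed. We study fixed $\varepsilon$ and large $k$. Globus-Harris et al. (2023) and Hu et al. (2023) obtain lossless post-processing from multicalibration and related conditions. Our lower bounds show that, with many classes, any condition strong enough for this can be harder to achieve than classification.

## 2 Preliminaries

A problem is a distribution $\mu$ of an input $X$, a group $A\in[m]$ and a label $Y\in[k]$. We use group-balanced accuracy, so $A$ is uniform under $\mu$. We write $\mathbb E_a$ for expectation given $A=a$, $\Delta_k$ for the probability simplex, $e_i$ for its vertices, and $\odot$ for the coordinatewise product.

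A (randomized, attribute-aware) classifier is a map $h:\mathcal X\times[m]\to\Delta_k$. Its accuracy and DP gap are

$$\mathrm{Acc}(h)=\mathbb E[h_Y],\qquad \mathrm{Gap}(h)=\max_{a,a'}\tfrac12\|\mathbb E_ah-\mathbb E_{a'}h\|_1 .$$

It is *fair* if its gap is zero.

A *hypothesis* is a deterministic classifier $g$ together with a set $C_g\subseteq\mathcal X\times[m]$ on which it can earn credit. We put

$$\mathrm{Acc}^\circ(g)=\mathbb P\big(g(X,A)=Y,\ (X,A)\in C_g\big).$$

The set $C_g$ serves only to express margins, and is the whole space unless stated otherwise. For a class $\mathcal H$, let $\alpha^*(\mathcal H)$ be the supremum of the average of $\mathrm{Acc}^\circ$ over all fair finite mixtures of hypotheses in $\mathcal H$, or $0$ if there are none.

**Definition 1** (Agnostic Learner). An agnostic learner for $\mathcal H$ takes $n(\eta,\delta)$ examples from an arbitrary distribution of $(X,A,Y)$. With probability at least $1-\delta$, it returns a classifier $h$, not necessarily in $\mathcal H$, with $\mathrm{Acc}(h)\ge\sup_{g\in\mathcal H}\mathrm{Acc}^\circ(g)-\eta$ on that distribution.

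**Post-Processing Classes.** Let $f:\mathcal X\times[m]\to\Delta_k$ be any pre-trained predictor whose outputs are rationals of polynomial bit length. Ties are broken by index.

- $\mathcal G(f)$ consists of the rules $\arg\max_i\,(f_i(x,a)+\psi_{a,i})$ with $\psi\in\mathbb R^{m\times k}$. These are the simplex-vertex transports of Xian et al. (2022).
- $\mathcal L_\gamma(f)$ consists of the rules $\arg\max_i\,(M_af(x,a))_i$ with $M_a\in[0,1]^{k\times k}$. A rule earns credit where its top score leads all others by at least $\gamma$.

Offsets are linear functions on the simplex. After rescaling, the linear rules therefore include the transports above, and the transports of any linearly corrected version of $f$.

## 3 Fair Learning as a Barycenter Problem

**Definitions.** A *profile* $P$ consists of an integer $K$, distributions $q,c_1,\dots,c_m\in\Delta_K$, and numbers $0\le u_{a,i}\le\min(c_{a,i},q_i)$. Think of $c_{a,i}$ as the rate at which a classifier predicts $i$ in group $a$, and of $u_{a,i}$ as the rate at which it does so correctly. Its precision is $\theta_{a,i}=u_{a,i}/c_{a,i}$, with $0/0=0$. The correct predictions fit within a common quota $q$, but the predictions as a whole need not. Define

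$$\mathrm{size}(P)=\frac1m\sum_{a,i}u_{a,i},\qquad \mathrm{val}(P)=\max_{q'\in\Delta_K}\frac1m\sum_{a,i}\theta_{a,i}\min(c_{a,i},q'_i),$$

$$\Gamma_m(\alpha)=\inf\{\mathrm{val}(P):\ \mathrm{size}(P)\ge\alpha\}.$$

The problem defining $\mathrm{val}(P)$ is a total-variation (TV) barycenter problem for the $c_a$, weighted by precision.

**Theorem 1** (Square Law). *Let $\mathcal H$ have an agnostic learner, and let $\varepsilon,\delta\in(0,1)$. For every $\mu$, with probability at least $1-\delta$, Algorithm 1 returns a classifier $\bar h$ with*

$$\mathrm{Gap}(\bar h)\le\varepsilon,\qquad \mathrm{Acc}(\bar h)\ge\Gamma_m(\alpha^*(\mathcal H))-\varepsilon .$$

*It calls the learner $O(\varepsilon^{-2})$ times and uses $O\big(\varepsilon^{-3}n(\varepsilon/14,\delta')+\varepsilon^{-4}\ln(1/\delta')\big)$ labeled examples, where $\delta'=\Theta(\delta\varepsilon^2)$. Its unlabeled sample size, its evaluations of the learner's outputs, and its remaining work are polynomial in $m,k,1/\varepsilon$ and $\ln(1/\delta)$.*

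**Proposition 2** (The Threshold). *The function $\Gamma_m$ is nondecreasing and $2$-Lipschitz on $[0,1]$. For $m\ge2$ and $0<\alpha<1$, we have $\Gamma_m(\alpha)<\alpha$ and*

$$\alpha^2\le\Gamma_m(\alpha)\le\alpha^2+\frac{(1-\alpha)^2}{m-1}.$$

*Moreover, $\Gamma_m(\alpha)=\alpha^2$ whenever $m\alpha$ is an integer.*

**Remarks.** If the best fair error is $\beta$, the guaranteed error is $1-\Gamma_m(1-\beta)$. For every $m\ge2$, this lies between $2\beta-2\beta^2$ and $2\beta-\beta^2$. The doubling of a small error is thus already present with two groups. The comparison is with the best *fair* classifier, so this loss comes on top of the inherent cost of fairness.

**Example.** Take $m=K=2$, $c_a=e_a$, $u_a=e_a/2$ and $q=(\frac12,\frac12)$. Each group has its own candidate label, which is right half of the time. A classifier that knows when the candidate is wrong can predict the other group's label in exactly those cases. It is fair and has accuracy $1/2$. Without a constraint this knowledge is useless, since always predicting the candidate is equally accurate. With the constraint, a classifier that lacks it must give up half of the candidates at random, and has accuracy $1/4$.

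**Proof Sketch.** For a score function $w:\mathcal X\times[m]\to[0,1]^k$, put $\mathrm{Acc}_w(h)=\mathbb E\langle h,w\rangle$ and

$$\mathrm{Fair}(w)=\sup_{h\text{ fair}}\mathrm{Acc}_w(h),\qquad \mathrm{Rel}(w)=\sup_{h,\ q\in\Delta_k}\frac1m\sum_{a,i}\min\big(\mathbb E_a[h_iw_i],\,q_i\big).$$

For the Bayes regressor, $1-\mathrm{Fair}(w)$ is the normalized Wasserstein-barycenter value of Xian et al. (2022). The relaxation $\mathrm{Rel}(w)$ counts only correct predictions against the quota. The dual of the first problem charges a price for each prediction, which calls for cost-sensitive learning. The dual of the second charges for each *correct* prediction, which only reweights the examples. An ordinary learner can therefore handle the relaxation, and the next lemma rounds it.

**Lemma 3.** *For every $w$, $\mathrm{Fair}(w)\ge\Gamma_m(\mathrm{Rel}(w))$.*

*Proof.* Given $h$ and $q$, let $P$ be the profile with quota $q$, $c_a=\mathbb E_ah$ and $u_{a,i}=\min(\mathbb E_a[h_iw_i],q_i)$. Its size is the objective of $\mathrm{Rel}(w)$ at $(h,q)$. Let $q'$ attain $\mathrm{val}(P)$.

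In group $a$, draw $i$ from $h$ and keep it with probability $\min(1,q'_i/c_{a,i})$. Otherwise, draw a label with probabilities proportional to $(q'-c_a)_+$. The output law is $q'$ in every group, and the kept predictions contribute at least $\mathrm{val}(P)$ to $\mathrm{Acc}_w$. Hence $\mathrm{Fair}(w)\ge\Gamma_m(\mathrm{size}(P))$. Take the supremum and use Proposition 2. ∎

### 3.1 Learning a Fair Classifier from Any Learner

For a given $w$, both problems can be solved without labels.

**Lemma 4.** *Given $w$ and $\eta,\delta\in(0,1)$, using $\mathrm{poly}(m,k,1/\eta,\ln(1/\delta))$ time and unlabeled examples, one can compute each of the following with probability at least $1-\delta$:*

*(a) prices $\lambda\in[0,1]^{m\times k}$ such that, for all classifiers $h$ and all $q\in\Delta_k$,*

$$\mathbb E\langle(1-\lambda_A)\odot h,\,w\rangle+\frac1m\sum_a\langle\lambda_a,q\rangle\le\mathrm{Rel}(w)+\eta;$$

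*(b) a classifier $\bar h$ with $\mathrm{Gap}(\bar h)\le\eta$ and $\mathrm{Acc}_w(\bar h)\ge\mathrm{Fair}(w)-\eta$.*

The scores need not approximate the Bayes regressor. They only need to pass two tests, each of which involves a single number. For a vector-valued function $\phi$ of $(x,a)$, write

$$\mathrm{corr}_w(\phi)=\mathbb E\langle\phi,\,e_Y-w\rangle .$$

**Algorithm 1:** Fair learning from an agnostic learner. Every step uses fresh examples.

1. Set $\eta\leftarrow\varepsilon/14$ and $w\leftarrow0$.
2. Compute $\lambda$ and $\bar h$ for $w$ by Lemma 4.
3. Keep each labeled example with probability $1-\lambda_{A,Y}$. Run the learner on the kept examples with excess error $\eta$, obtaining $h$.
4. Estimate $\mathrm{corr}_w(\phi)$ to within $\eta$ for $\phi=(1-\lambda_A)\odot h$ and for $\phi=-\bar h$.
5. If both estimates are below $2\eta$, return $\bar h$.
6. Otherwise, take a $\phi$ whose estimate is at least $2\eta$, replace $w$ by $w+\eta\phi$ clipped to $[0,1]^k$, and go to step 2.

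### 3.2 Optimality of the Square Law

The loss is unavoidable, even for classes that are very easy to learn and with unlimited computation.

**Theorem 5** (Statistical Cost of Fairness). *Fix $m\ge2$, $\alpha\in(0,1)$ and $\varepsilon>0$. For every $n$, there are a number of classes $k$ and a class $\mathcal H$ of ordinary deterministic classifiers with the following properties.*

*(a) $\mathcal H$ has an agnostic learner using $O(\eta^{-2}\ln\frac2{\eta\delta})$ examples, with an absolute constant.*

*(b) For every algorithm that knows the law of $(X,A)$ and sees $n$ labeled examples, there is a problem with $\alpha^*(\mathcal H)\ge\alpha$ on which its output $h$ satisfies*

$$\mathbb E[\mathrm{Acc}(h)-\mathrm{Gap}(h)]\le\Gamma_m(\alpha)+\varepsilon .$$

## 4 Algorithms and Limits for Post-Processing

The class in Theorem 5 is built for the purpose. We now show that the same threshold appears, as a computational limit, in linear post-processing. The lower bound uses learning with errors (LWE; Regev, 2009).

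**Assumption 1** (Subexponential LWE). In dimension $r$, let $p$ be the least prime above $r^2$, and let $t\in\mathbb F_p^r$ be a uniform secret. An LWE sample is $(z,\langle z,t\rangle+e)$, where $z$ is uniform and $e$ is a rounded Gaussian of standard deviation $r$. There is $\kappa\in(\frac12,1)$ such that no randomized algorithm running in time $2^{r^\kappa}$ distinguishes a stream of LWE samples from uniform pairs with advantage $1/2$ for all large $r$.

The best known algorithms for these parameters take time $2^{\Theta(r)}$.

**Theorem 6** (Computational Cost of Fairness). *Fix $\gamma,\varepsilon\in(0,1)$. The algorithms in (a), (b) and (d) work for every $f$ and $\mu$. They fail with probability at most $\delta$, at the price of a factor polylogarithmic in $1/\delta$ in their running times.*

*(a) **Without DP.** The classes $\mathcal L_\gamma(f)$ and $\mathcal G(f)$ can be agnostically learned to excess error $\varepsilon$ in time polynomial in $m$ and $k$.*

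*(b) **With DP.** For either class, gap at most $\varepsilon$ and accuracy at least $\Gamma_m(\alpha^*)-\varepsilon$ can be attained in time polynomial in $m$ and $k$.*

*(c) **Lower bound.** Suppose Assumption 1 holds. Fix $m\ge2$, $\alpha\in(0,1)$ and $0<\nu<2\kappa-1$. No algorithm running in time $k^{(\log k)^\nu}$ returns, with probability $2/3$ on every problem with $\alpha^*(\mathcal L_{1/5}(f))\ge\alpha$, a classifier with gap at most $\varepsilon$ and accuracy at least $\Gamma_m(\alpha)+2\varepsilon$. The output may be any classifier that can be evaluated within the time bound.*

*(d) **Quasi-polynomial time.** Gap at most $\varepsilon$ and accuracy at least $\alpha^*(\mathcal L_\gamma(f))-\varepsilon$ can be attained in time $\mathrm{poly}(m)\cdot k^{O(\gamma^{-2}\log(k/\varepsilon))}$.*

The degrees of the polynomials in (a) and (b) depend on $\gamma$ and $\varepsilon$. If Assumption 1 holds for every $\kappa<1$, the exponent in (d) is nearly optimal. Every constant improvement over $\Gamma_m(\alpha)$ then needs time $k^{(\log k)^{1-o(1)}}$, and slightly more time recovers all of $\alpha$.

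### 4.1 The Algorithms

For (a), we compare the true label with a few competitors drawn from the current scores. If the scores pass all such comparisons, no ranking of the classes can put the true label first much more often than the scores themselves do. Part (b) follows from (a) and Theorem 1. For (d), we replace $f(x,a)$ by $O(\log k)$ labels drawn from it.

With a single competitor, the method becomes fully polynomial. This gives a guarantee relative to the transports of Xian et al. (2022) that needs no calibration.

**Proposition 7.** *For every $f$ and $\mu$, in time $\mathrm{poly}(m,k,1/\varepsilon,\ln(1/\delta))$ one can find, with probability at least $1-\delta$, a classifier with gap at most $\varepsilon$ and error at most $2(1-\alpha^*(\mathcal G(f)))+\varepsilon$.*

### 4.2 The Hard Instances

We realize a profile of small value, with an LWE sample deciding whether the candidate label is right. A linear rule cannot compute this decision in a single score with constant margin. It can, however, *verify* a short proof of it. We let the classes stand for proofs, and let the score of each class be proportional to the probability that a verifier accepts it. The argmax then finds the valid proof. When the candidate is wrong, the proof is itself the predicted label, and it is masked so that it fills the unused quota exactly.

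On these instances, the Bayes classifier, the rule $\arg\max_if_i$, and a fair linear rule all have the same accuracy up to $o(1)$. With two groups, this common accuracy can be $1/2$, while efficient fair learning cannot guarantee more than $1/4$.

## 5 Further Related Work

**Hardness of Fair Learning.** Computational barriers are known for equalized odds (Woodworth et al., 2017), rich families of subgroups (Kearns et al., 2018), and exact metric fairness (Rothblum and Yona, 2018). To our knowledge, no separation from unconstrained learning was known for attribute-aware DP with a fixed number of groups, and no exact threshold.

**Sources of the Techniques.** Lemma 4 is a saddle-point computation in the style of Agarwal et al. (2018). Correcting scores until they pass tests, including a test of their own decisions, comes from multicalibration and loss outcome indistinguishability (Hébert-Johnson et al., 2018; Gopalan et al., 2023). Cohen et al. (2025) use multiplicative weights to cover the correct predictions of a multiclass hypothesis class. Emamjomeh-Zadeh et al. (2021) use pairwise comparisons to compete with rankings within a logarithmic factor.

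Labels that reveal the hypothesis are due to Daniely et al. (2015). Sparsification by sampling follows Lipton et al. (2003). The verifier is the Merlin–Arthur protocol of Aaronson and Wigderson (2009), which Abboud et al. (2017) turned into a tool for hardness of approximation. Klivans and Sherstov (2009) based the hardness of learning intersections of halfspaces on lattice problems.

## 6 Conclusion

With many classes, demographic parity has a learning cost in addition to its inherent cost. It reduces the guaranteed accuracy from $\alpha$ to $\Gamma_m(\alpha)$, which is essentially $\alpha^2$, whether the limited resource is labels or time. The reason is that a fair classifier must know where its best guess is wrong, while an unconstrained one need not.

Our computational lower bound concerns linear post-processing. We do not know whether it holds for the smaller class $\mathcal G(f)$. A closed form for $\Gamma_m$ between the multiples of $1/m$ is also open.

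## References

S. Aaronson and A. Wigderson. Algebrization: A New Barrier in Complexity Theory. *ACM Transactions on Computation Theory*, 2009.

A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP Theorems for Hardness of Approximation in P. *FOCS*, 2017.

A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A Reductions Approach to Fair Classification. *ICML*, 2018.

E. Chzhen, C. Denis, M. Hebiri, L. Oneto, and M. Pontil. Fair Regression with Wasserstein Barycenters. *NeurIPS*, 2020.

A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample Complexity of Agnostic Multiclass Classification: Natarajan Dimension Strikes Back. arXiv:2511.12659, 2025.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass Learnability and the ERM Principle. *JMLR*, 2015.

E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, and D. Kempe. Adversarial Online Learning with Changing Action Sets: Efficient Algorithms with Approximate Regret Bounds. *ALT*, 2021.

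I. Globus-Harris, V. Gupta, C. Jung, M. Kearns, J. Morgenstern, and A. Roth. Multicalibrated Regression for Downstream Fairness. *AIES*, 2023.

P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss Minimization through the Lens of Outcome Indistinguishability. *ITCS*, 2023.

P. Gopalan, L. Hu, and G. N. Rothblum. On Computationally Efficient Multi-Class Calibration. *COLT*, 2024.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (Computationally-Identifiable) Masses. *ICML*, 2018.

L. Hu, I. Livni-Navon, O. Reingold, and C. Yang. Omnipredictors for Constrained Optimization. *ICML*, 2023.

M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing Fairness Gerrymandering: Auditing and Learning for Subgroup Fairness. *ICML*, 2018.

A. R. Klivans and A. A. Sherstov. Cryptographic Hardness for Learning Intersections of Halfspaces. *Journal of Computer and System Sciences*, 2009.

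R. J. Lipton, E. Markakis, and A. Mehta. Playing Large Games Using Simple Strategies. *EC*, 2003.

O. Regev. On Lattices, Learning with Errors, Random Linear Codes, and Cryptography. *Journal of the ACM*, 2009.

G. N. Rothblum and G. Yona. Probably Approximately Metric-Fair Learning. *ICML*, 2018.

B. Woodworth, S. Gunasekar, M. I. Ohannessian, and N. Srebro. Learning Non-Discriminatory Predictors. *COLT*, 2017.

R. Xian, L. Yin, and H. Zhao. Fair and Optimal Classification via Transports to Wasserstein-Barycenter. arXiv:2211.01528, 2022. Revised as Fair and Optimal Classification via Post-Processing, *ICML*, 2023.

R. Xian and H. Zhao. A Unified Post-Processing Framework for Group Fairness in Classification. arXiv:2405.04025, 2024.

L. Zhang, Y. Li, X. Feng, J. Zhang, F. Yu, and C. Chen. Demystifying the Optimal Fair Classifier in Multi-Class Classification. arXiv:2606.00656, 2026.

H. Zhao and G. J. Gordon. Inherent Tradeoffs in Learning Fair Representations. *JMLR*, 2022.

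M. Zinkevich. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. *ICML*, 2003.

## A Omitted Proofs from Section 3

### A.1 The Threshold and the Reduction

**Proof of Proposition 2.** Monotonicity is immediate from the definition.

*Lipschitz bound.* We deform any profile continuously to one of size $1$, so that its value grows by at most twice the growth of its size.

First raise each $u_{a,i}$ to $\min(c_{a,i},q_i)$. The value grows no faster than the size.

Then move each $c_a$ to $(1-s)c_a+sq$, for $s$ from $0$ to $1$, keeping $u_a=\min(c_a,q)$. The size grows by $\frac s{2m}\sum_a\|c_a-q\|_1$. Each term of the value has the form $\min(c,q_i)\min(c,q'_i)/c$, which is $1$-Lipschitz in $c$. So the value grows by at most $\frac sm\sum_a\|c_a-q\|_1$.

Stopping at size $\alpha$ gives $\Gamma_m(\alpha)\le\Gamma_m(\alpha')+2(\alpha-\alpha')$ for $\alpha'<\alpha$.

*Lower bound.* Take $q'=q$. Since $\sum_{a,i}c_{a,i}=m$, the Cauchy–Schwarz inequality gives

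$$\mathrm{val}(P)\ge\frac1m\sum_{a,i}\frac{u_{a,i}^2}{c_{a,i}}\ge\mathrm{size}(P)^2 .$$

*Upper bounds.* Take $K=m$ and $q$ uniform, and read indices modulo $m$.

If $\alpha<1/m$, the profile $c_a=e_a$, $u_a=\alpha e_a$ has value $\alpha/m$. This suffices, because $\alpha^2+(1-\alpha)^2/(m-1)\ge1/m$.

Otherwise write $\alpha=\ell/m+\sigma$ with $1\le\ell<m$ and $0\le\sigma<1/m$. In group $a$, put $c_{a,i}=(1-\sigma)/\ell$ and $u_{a,i}=1/m$ for $i=a+1,\dots,a+\ell$. Put $c_{a,i}=u_{a,i}=\sigma$ for $i=a+\ell+1$, and zero elsewhere. The size is $\alpha$. The first $\ell$ entries have precision $(\alpha-\sigma)/(1-\sigma)<1$, and each $i$ is such an entry for exactly $\ell$ groups. Hence

$$\mathrm{val}(P)\le\sigma+\frac{\alpha-\sigma}{1-\sigma}\cdot\frac\ell m=\alpha^2+\frac{\sigma}{1-\sigma}(1-\alpha)^2 .$$

The middle expression is less than $\alpha$. Finally, $\sigma/(1-\sigma)\le1/(m-1)$, and $\sigma=0$ when $m\alpha$ is an integer. ∎

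**Proof of Lemma 4.** For (a), let $\chi=w$ and $B=1$. For (b), let $\chi\equiv(1,\dots,1)$ and $B=2m/\eta$. For $\lambda\in[0,B]^{m\times k}$, define

$$L(h,q,\lambda)=\mathrm{Acc}_w(h)+\frac1m\sum_a\big\langle\lambda_a,\ q-\mathbb E_a[h\odot\chi]\big\rangle .$$

Run $T$ steps of projected online gradient descent on $\lambda$. At step $t$, maximize $L(\cdot,\cdot,\lambda^t)$ exactly: let $h^t$ predict $\arg\max_i(w_i-\lambda^t_{a,i}\chi_i)$, and let $q^t$ be the vertex maximizing $\sum_a\lambda^t_{a,i}$. One fresh input per group gives an unbiased estimate $\hat G^t$ of $G^t=\nabla_\lambda L(h^t,q^t,\cdot)$, with $\|\hat G^t\|_1\le2$.

Online gradient descent has regret $O(DG\sqrt T)$ on a convex set of diameter $D$ with gradient norms at most $G$ (Zinkevich, 2003). So, for all $\lambda$,

$$\sum_t\langle\hat G^t,\lambda^t-\lambda\rangle\le O(B\sqrt{mkT}).$$

Apply Azuma's inequality to $\sum_t\langle G^t-\hat G^t,\lambda^t\rangle$ and to each coordinate of $\sum_t(G^t-\hat G^t)$. With probability $1-\delta$, replacing $\hat G^t$ by $G^t$ adds $O(Bmk\sqrt{T\ln(2mk/\delta)})$, uniformly in $\lambda$. For polynomially large $T$, the averages $\bar h,\bar q,\bar\lambda$ of the iterates therefore satisfy

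$$\sup_{h,q}L(h,q,\bar\lambda)\le\frac1T\sum_tL(h^t,q^t,\lambda^t)\le\min_\lambda L(\bar h,\bar q,\lambda)+\eta .$$

The minimum on the right equals

$$\mathrm{Acc}_w(\bar h)-\frac Bm\sum_{a,i}\big(\mathbb E_a[\bar h_i\chi_i]-\bar q_i\big)_+ .$$

In case (a), this is $\frac1m\sum_{a,i}\min(\mathbb E_a[\bar h_iw_i],\bar q_i)\le\mathrm{Rel}(w)$, so $\bar\lambda$ works.

In case (b), the supremum on the left is at least $\mathrm{Fair}(w)\ge0$. Thus $\mathrm{Acc}_w(\bar h)\ge\mathrm{Fair}(w)-\eta$, and $\sum_a\frac12\|\mathbb E_a\bar h-\bar q\|_1\le(1+\eta)m/B\le\eta$. The triangle inequality bounds the gap. ∎

**Proof of Theorem 1.** Give each random step failure probability $\delta'=\delta\eta^2/12$, and stop after at most $\eta^{-2}+1$ rounds. There are six such steps per round, so all succeed with probability at least $1-\delta$. Assume that they do.

*The learning step.* In step 3, draw $O\big((n(\eta,\delta')+\ln(1/\delta'))/\eta\big)$ examples. Run the learner if at least $n(\eta,\delta')$ are kept, and otherwise let $h$ be arbitrary. For every $g\in\mathcal H$,

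$$\mathbb E\big[(1-\lambda_{A,Y})\,\mathbb 1(g=Y,\ (X,A)\in C_g)\big]\le\mathbb E[(1-\lambda_{A,Y})h_Y]+\eta. \tag{1}$$

Indeed, if $Z=\mathbb E[1-\lambda_{A,Y}]<\eta$, this is trivial. Otherwise enough examples are kept, and (1) follows by multiplying the learner's guarantee on their law by $Z\le1$.

*Termination.* An update uses a $\phi$ with $\mathrm{corr}_w(\phi)\ge\eta$ and $\|\phi\|_2\le1$ pointwise. Clipping does not increase the distance to $e_Y$. So $\mathbb E\|e_Y-w\|_2^2$, which starts at $1$, falls by at least $2\eta^2-\eta^2$. There are at most $\eta^{-2}$ updates. Each $w$ is evaluated from the previous one with polynomial additional work, so the resource bounds follow.

*Accuracy.* In the last round, both correlations are at most $3\eta$. Consider a fair mixture of hypotheses with output law $q$. Split the credit for each correct prediction into $1-\lambda_{A,Y}$ and $\lambda_{A,Y}$.

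By (1) and the first test, the first part contributes at most $\mathbb E\langle(1-\lambda_A)\odot h,w\rangle+4\eta$. The second part contributes at most the expected price of the predicted label, which is $\frac1m\sum_a\langle\lambda_a,q\rangle$. Lemma 4(a) gives

$$\alpha^*(\mathcal H)\le\mathrm{Rel}(w)+5\eta .$$

By the second test, Lemma 4(b), Lemma 3 and the Lipschitz bound,

$$\mathrm{Acc}(\bar h)\ge\mathrm{Acc}_w(\bar h)-3\eta\ge\Gamma_m(\mathrm{Rel}(w))-4\eta\ge\Gamma_m(\alpha^*(\mathcal H))-14\eta .$$

Lemma 4(b) also gives $\mathrm{Gap}(\bar h)\le\eta$. ∎

### A.2 A Template for Both Lower Bounds

Fix $m$, $\alpha<1$ and $\varepsilon$. For each $K$, the profiles form a rational polytope on which size and value are continuous. By Proposition 2, we can therefore fix a rational profile $P$ with

$$\mathrm{size}(P)>\alpha,\qquad\mathrm{val}(P)\le\Gamma_m(\alpha)+\varepsilon/2 .$$

Let $V$ be a finite abelian group. The classes include $[K]\times V$, and we call $\{i\}\times V$ *block $i$*. An input in group $a$ contains three independent entries:

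- a candidate block $i\sim c_a$;
- a spare block $j$, drawn with probabilities proportional to $q-u_a$, or arbitrarily if $u_a=q$;
- a uniform mask $\xi\in V$.

The *candidate* is the class $(i,\xi)$. The label is the candidate if a certain *label bit* is $1$, and is uniform on all $k$ classes otherwise.

**Lemma 8.** *(a) Let $b^*\in\{0,1\}$ and $v^*\in V$ be functions of the input and group. Suppose that, in each group, $(i,b^*,v^*)$ is independent of $(j,\xi)$ and $\mathbb P(b^*=1\mid a,i)=\theta_{a,i}$. Then the classifier that outputs $(i,\xi)$ if $b^*=1$, and $(j,\xi+v^*)$ otherwise, is fair.*

*(b) Every classifier $h$ satisfies $\mathbb E[\theta_{A,i}\,h_{(i,\xi)}]\le\mathrm{val}(P)+\mathrm{Gap}(h)$.*

*Proof.* (a) In group $a$, the output lies in block $l$ with probability $u_{a,l}+(q_l-u_{a,l})=q_l$. The mask makes it uniform within the block.

(b) Let $q^a_l$ be the probability that $h$ outputs a class of block $l$ in group $a$. The probability in group $a$ that $i=l$ and $h$ outputs the candidate is at most

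$$\min(c_{a,l},q^a_l)\le\min(c_{a,l},q^1_l)+(q^a_l-q^1_l)_+ .$$

Multiply by $\theta_{a,l}\le1$, sum over $l$, and average over $a$. Since $\sum_lq^1_l\le1$, the first terms total at most $\mathrm{val}(P)$. The second terms total at most $\mathrm{Gap}(h)$. ∎

**Proof of Theorem 5.** Take $N$ large, with every $\theta_{a,i}N$ an integer. Identify the permutations of $[N]$ with the elements of $V=\mathbb Z/N!\,\mathbb Z$ in any way, and let $k=K\cdot N!$. Add an independent uniform $z\in[N]$ to the input.

For a permutation $t$, let $g_t$ be the classifier of Lemma 8(a) with $b^*=\mathbb 1(t(z)\le\theta_{a,i}N)$ and $v^*=t$. Let $\mathcal H=\{g_t\}$.

(a) Let $g_{\mathrm{cand}}$ always output the candidate. On any distribution,

$$\mathrm{Acc}(g_t)\le\mathrm{Acc}(g_{\mathrm{cand}})+\mathbb P(Y=(j,\xi+t)).$$

Let $g_t$ be optimal in $\mathcal H$. If the last probability is below $\eta/2$, then $g_{\mathrm{cand}}$ is within $\eta/2$ of optimal. Otherwise, with probability $1-\delta/2$, subtracting $\xi$ from the second coordinate of $Y$ yields $t$ on one of the first $\lceil2\eta^{-1}\ln(2/\delta)\rceil$ examples.

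The learner lists $g_{\mathrm{cand}}$ and the hypotheses decoded in this way, and returns the best on fresh data. By Hoeffding's inequality, $O(\eta^{-2}\ln\frac2{\eta\delta})$ examples suffice.

(b) Draw $t$ uniformly and use $b^*$ as the label bit. Then $g_t$ is fair and has accuracy at least $\mathrm{size}(P)>\alpha$. The law of $(X,A)$ does not depend on $t$.

Condition on the sample, the algorithm's coins, and the values of $t$ at the sampled points $z$. This fixes $h$. At every other $z$, the label bit is $1$ with conditional probability at most $\theta_{a,i}N/(N-n)$. By Lemma 8(b), the conditional expectation of $\mathrm{Acc}(h)$ is at most

$$\mathrm{val}(P)+\mathrm{Gap}(h)+\frac n{N-n}+\frac nN+\frac1k .$$

For large $N$, the last three terms total at most $\varepsilon/2$. The claim holds on average over $t$, and hence for some $t$. ∎

## B Omitted Proofs from Section 4

### B.1 Polynomial-Time Algorithms

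**Proof of Theorem 6(a) and (b).** Put $\eta=\varepsilon/9$ and $d=\lceil1/\eta\rceil$. We maintain scores $w:\mathcal X\times[m]\to\Delta_k$. A *comparison* is a function $\tau(x,a,i,J)\in[0,1]$, where $J\in[k]^d$ lists competitors of $i$. It defines the test

$$\phi^\tau_i(x,a)=\mathbb E_{J\sim w(x,a)^{\otimes d}}\,\tau(x,a,i,J).$$

*Step 1: each hypothesis gives a comparison.* To $g$ we attach a random total order $\succeq$ on $[k]$, whose law depends only on $(x,a)$. We set

$$\tau_g(x,a,i,J)=\mathbb P(i\succeq J_l\text{ for all }l).$$

For $\mathcal G(f)$, order the classes by $f_i+\psi_{a,i}$.

For $\mathcal L_\gamma(f)$, draw $S\in[k]^N$ with independent coordinates from $f(x,a)$, where $N=\lceil2\gamma^{-2}\ln(d/\eta)\rceil$. Order the classes by $\sum_{s\le N}(M_a)_{i,S_s}$. On $C_g$, Hoeffding's inequality shows that a given competitor overtakes $g(x,a)$ with probability at most $e^{-N\gamma^2/2}\le\eta/d$.

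In both cases $\tau_g(x,a,g(x,a),J)\ge1-\eta$ on $C_g$, and so

$$\mathrm{Acc}^\circ(g)\le\mathbb E[\phi_Y^{\tau_g}]+\eta. \tag{2}$$

For a fixed order, let $F_i=\sum_{j\preceq i}w_j$. Then

$$\sum_iw_iF_i^d\le\sum_iw_i(F_i-w_i)^d+\|w\|_\infty\sum_i\big(F_i^d-(F_i-w_i)^d\big)\le\frac1{d+1}+\|w\|_\infty .$$

Here the first sum is a lower Riemann sum for $\int_0^1s^d\,ds$, and the second telescopes. Averaging over the order gives

$$\langle\phi^{\tau_g},w\rangle\le\|w\|_\infty+\eta. \tag{3}$$

*Step 2: finding a failed comparison.* We enlarge $\{\tau_g\}$ to a family $\mathcal T$ over which optimization separates into cells.

- For $\mathcal L_\gamma(f)$, take all $\tau=\mathbb E_S\,T(a,S,i,J)$, where $T$ is any $0/1$ table. The cells are the tuples $(a,S,i,J)$.
- For $\mathcal G(f)$, the cells are the tuples $(a,i,J)$. In each cell, $\tau=T$ is a conjunction of $d$ strict or weak lower bounds, one on each $f_i-f_{J_l}$.

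There are at most $mk^{N+d+1}$ cells, with $N=0$ in the second case. Each contributes VC dimension at most $d$.

Draw $\tilde Y$ from $w$, independently of $J$ and $S$ given $(X,A)$. Then $\mathrm{corr}_w(\phi^\tau)$ is the mean of $T$ at $i=Y$ minus its mean at $i=\tilde Y$. By VC uniform convergence, a polynomial number $n$ of draws estimates this to within $\eta/2$ for all $\tau\in\mathcal T$.

The empirical objective is maximized cell by cell, by trying two values or at most $(2n+1)^d$ threshold patterns. This gives $\hat\tau$ whose correlation is within $\eta$ of the supremum. Each $\phi^\tau$ can be evaluated by summing over $S$ and $J$.

*Step 3: correcting the scores.* Start with $w$ uniform, and let $h$ predict $\arg\max_iw_i$. In each round, find $\hat\tau$, and estimate $\mathrm{corr}_w(\phi)$ to within $\eta$ for $\phi=\phi^{\hat\tau}$ and $\phi=-h$. If an estimate is at least $2\eta$, update

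$$w_i\leftarrow w_i\big(1+\tfrac\eta2(\phi_i-\langle\phi,w\rangle)\big).$$

This stays in the simplex. Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, it raises $\mathbb E\ln w_Y$ by at least $\eta^2/4$. Rounding to relative precision $\eta^2/100$ and renormalizing keeps bit lengths polynomial, and leaves a gain of at least $\eta^2/5$. As $\mathbb E\ln w_Y$ starts at $-\ln k$ and is nonpositive, there are at most $5\eta^{-2}\ln k$ updates. We use fresh data in each round and take a union bound.

At the end, $\mathrm{corr}_w(\phi^\tau)\le4\eta$ for all $\tau\in\mathcal T$, and $\mathbb E\|w\|_\infty\le\mathrm{Acc}(h)+3\eta$. By (2) and (3),

$$\mathrm{Acc}^\circ(g)\le\mathbb E\langle\phi^{\tau_g},w\rangle+5\eta\le\mathbb E\|w\|_\infty+6\eta\le\mathrm{Acc}(h)+9\eta .$$

The argument did not use the law of $A$, so this proves (a). Theorem 1 then gives (b). ∎

**Proof of Proposition 7.** Run the same procedure for $\mathcal G(f)$ with $d=1$ and $\eta=\varepsilon/12$, with two changes. Fix $\tau=\frac12$ on the cells with $J=i$, and replace $h$ by the classifier $\bar h$ of Lemma 4(b). There are $mk^2$ cells with one threshold each, so the running time is fully polynomial.

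By symmetry, $\langle\phi^{\tau_g},w\rangle=\frac12$. At the class $i=g(x,a)$ we have $\phi_i^{\tau_g}=1-w_i/2$. At termination, therefore,

$$\mathrm{Acc}(g)-\tfrac12\mathrm{Acc}_w(g)\le\mathbb E[\phi^{\tau_g}_Y]\le\tfrac12+4\eta .$$

Averaging over a fair mixture gives $\mathrm{Fair}(w)\ge2\alpha^*-1-8\eta$. Hence

$$\mathrm{Acc}(\bar h)\ge\mathrm{Acc}_w(\bar h)-3\eta\ge2\alpha^*-1-12\eta ,$$

and $\mathrm{Gap}(\bar h)\le\eta$. ∎

### B.2 The Computational Lower Bound

**Proof of Theorem 6(c).** We use the template of Appendix A.2. For inequalities, identify $\mathbb F_p$ with $\{0,\dots,p-1\}$.

*Encoding.* Let $b=\lceil\sqrt r\rceil$. Pad $z\in\mathbb F_p^r$ with zeros and arrange it as a $b\times b$ array. Let $\hat z:\mathbb F_p\to\mathbb F_p^b$ be the polynomial map of degree less than $b$ whose values at $1,\dots,b$ are the columns.

Let $V$ be the additive group of polynomials over $\mathbb F_p$ of degree at most $2b-2$, and put $\Sigma(v)=\sum_{l=1}^bv(l)\in\mathbb F_p$. For a secret $t$, the polynomial $v^*=\langle\hat z,\hat t\rangle$ lies in $V$ and satisfies $\Sigma(v^*)=\langle z,t\rangle$.

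Besides $[K]\times V$, take auxiliary classes indexed by

$$(j,\xi,n,\rho,y)\in[K]\times V\times\{0,\dots,p\}\times\mathbb F_p\times\mathbb F_p^b .$$

Then $k=p^{\Theta(b)}$, so $\log k=O(\sqrt r\log r)$.

*Examples.* Given a challenge pair $(z,s)\in\mathbb F_p^r\times\mathbb F_p$, draw $a$ uniformly and $(i,j,\xi)$ as in the template. Round $\theta_{a,i}p$ at random to an adjacent integer $n$, preserving its mean. The input is $x=(i,j,\xi,n,z)$, the label bit is $\mathbb 1(s<n)$, and the predictor is

$$f(x,a)=\frac12e_{(i,\xi)}+\frac1{2p}\sum_{\rho\in\mathbb F_p}e_{(j,\xi,n,\rho,\hat z(\rho))} .$$

Producing an example takes time $\mathrm{poly}(k)$ and does not require $t$.

*Uniform pairs.* Given the input, the label bit is $1$ with probability $n/p\le\theta_{a,i}+1/p$. By Lemma 8(b), every classifier satisfies

$$\mathrm{Acc}(h)-\mathrm{Gap}(h)\le\mathrm{val}(P)+\frac1p+\frac1k\le\Gamma_m(\alpha)+\frac\varepsilon2+o(1). \tag{4}$$

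*LWE samples.* Assume $t\ne0$, which fails with probability $p^{-r}$. We define one matrix $M$ for all groups. The row of a class $(j',v')\in[K]\times V$ has entry $\frac12$ on the diagonal. Its entry in the auxiliary column $(j,\xi,n,\rho,y)$ is $1$ if $j'=j$ and the polynomial $v=v'-\xi$ satisfies

$$\Sigma(v)\ge n\quad\text{and}\quad v(\rho)=\langle y,\hat t(\rho)\rangle .$$

All other entries of $M$ are zero.

Consider the scores $Mf(x,a)$.

- The auxiliary columns give the class $(j,\xi+v^*)$ a score of $\frac12$ if $\langle z,t\rangle\ge n$, and $0$ otherwise.
- They give every other class less than $b/p$, because distinct elements of $V$ agree at no more than $2b-2$ points.
- The diagonal adds $\frac14$ to the candidate.

So the argmax is the candidate when $\langle z,t\rangle<n$, and is $(j,\xi+v^*)$ otherwise. In both cases the lead is at least $\frac14-\frac bp\ge\frac15$ for large $r$.

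This rule is the classifier of Lemma 8(a) with $b^*=\mathbb 1(\langle z,t\rangle<n)$. Since $\langle z,t\rangle$ is uniform, $\mathbb P(b^*=1\mid a,i)=\theta_{a,i}$, so the rule is exactly fair. The label bit differs from $b^*$ with probability at most $2\,\mathbb E|e|/p=O(1/r)$. For large $r$, therefore,

$$\alpha^*(\mathcal L_{1/5}(f))\ge\mathrm{size}(P)-O(1/r)\ge\alpha .$$

*The distinguisher.* Suppose that an algorithm as in the statement exists. Run it on these examples, cutting off the algorithm and its output at the time bound. With $\mathrm{poly}(k)$ fresh examples, estimate $\mathrm{Acc}(h)-\mathrm{Gap}(h)$ to within $\varepsilon/10$, with failure probability $o(1)$.

On LWE samples, this quantity is at least $\Gamma_m(\alpha)+\varepsilon$ with probability $2/3-o(1)$. On uniform pairs, it always obeys (4). A fixed threshold thus distinguishes the two cases with advantage $2/3-o(1)$. The running time is

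$$\exp\big(O((\sqrt r\log r)^{1+\nu})\big)\le2^{r^\kappa}$$

for large $r$, since $(1+\nu)/2<\kappa$. This contradicts Assumption 1. ∎

On LWE samples with $t\neq0$, the label bit is $1$ with probability $\mathrm{size}(P)$. So the Bayes accuracy is at most $\mathrm{size}(P)+1/k$, and $\arg\max_if_i$ has accuracy at least $\mathrm{size}(P)$. This justifies the description of the hard instances in Section 4.2. The numbers $1/2$ and $1/4$ come from using the profile of the Example in Section 3.

### B.3 The Quasi-Polynomial Algorithm

**Proof of Theorem 6(d).** Put $\eta=\varepsilon/3$ and $N=\lceil8\gamma^{-2}\ln(2k/\eta)\rceil$. Draw $S\in[k]^N$ with independent coordinates from $f(X,A)$, and let $\hat f$ be its empirical distribution.

Fix a hypothesis $g$ with matrices $M_a$. Call $(X,A,S)$ *good* if $\|M_A(\hat f-f(X,A))\|_\infty<\gamma/4$. By Hoeffding's inequality and a union bound over the rows, this has probability at least $1-\eta$.

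Draw $X'$ independently from the conditional law of $X$ given $(A,S)$. With probability at least $1-2\eta$, both $(X,A,S)$ and $(X',A,S)$ are good. If also $(X,A)\in C_g$, then $g(X,A)$ leads by more than $\gamma/2$ in $M_A\hat f$, and hence $g(X',A)=g(X,A)$.

So $g(X',A)$ is a randomized classifier based only on $(A,S)$. It has the same output law as $g$ in each group, and accuracy at least $\mathrm{Acc}^\circ(g)-2\eta$. Taking mixtures, the best fair classifier based on $(A,S)$ has accuracy at least $\alpha^*-2\eta$.

In each group, $(S,Y)$ takes at most $k^{N+1}$ values. Its law can be estimated to within $\eta/2$ in total variation from $O\big((k^{N+1}+\ln(m/\delta))/\eta^2\big)$ examples. Maximize the empirical accuracy over all classifiers based on $(A,S)$ whose empirical gap is at most $\eta$. This is a linear program of size polynomial in $mk^{N+1}$, and every fair classifier based on $(A,S)$ is feasible. Its solution has gap at most $2\eta$ and accuracy at least $\alpha^*-3\eta$. ∎
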